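\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}

\newcommand{\bs}{\boldsymbol}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\rf}{\par\noindent\hangindent\parindent}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{A short derivation of the large sample coverage probability of a confidence interval after a preliminary test of a vector parameter}

\noindent Running headline: A short derivation of pretest coverage

\bigskip

\noindent
\textbf{ABSTRACT. \
We give a short proof of the formula of Kabaila \& Kuveke (2017) for the limiting coverage probability of a confidence interval that follows a Wald test in a general regression model. However many parameters are tested, only two coordinates of the limiting test vector and the length of the remainder affect the coverage. The formula is then an integral in ordinary two- or three-dimensional polar coordinates, and its degenerate cases follow by substitution. Keeping one coordinate instead of two, we also express the same probability as a single integral over a bounded interval, in every dimension and with no change to polar coordinates.}

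\bigskip

\noindent \textit{Key words:} confidence interval, coverage probability, local misspecification, model selection, noncentral chi-squared distribution, preliminary test

\subsection*{1. Introduction}

When a test decides which of two nested regression models is fitted, the usual confidence interval from the chosen model can cover much less often than its nominal level suggests. Kabaila (2009) surveys this problem. For general regression models, Hjort \& Claeskens (2003) express the limiting coverage probability as an integral over $\mathbb{R}^q$, where $q$ is the number of parameters tested. Kabaila \& Kuveke (2017) reduce this to a double integral when $q=2$ and a triple integral when $q>2$. Their proof adapts the analysis of the preliminary $F$ test by Kabaila \& Farchione (2012). It rests on projections of a uniform random point of the unit sphere in $\mathbb{R}^q$ and on the angular representation of this point in Fang \& Wang (1994). We know of no other proof.

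Here we prove their result in full (Theorem 1) by lowering the dimension first: the normal coordinates that matter only through their sum of squares are merged into one chi variable. The same device gives, in a few lines, a formula with only one integral for every $q \ge 1$ (Theorem 2). The device itself is classical. For example, the law of one coordinate of a centred normal vector restricted to a ball underlies the rerandomization theory of Li, Ding \& Rubin (2018). Theorem 2 uses the noncentral version of this law.

\subsection*{2. An initial expression for the limiting coverage probability}

Consider $n$ independent responses from a regression model with parameters $\btheta \in \mathbb{R}^p$ and $\bgamma \in \mathbb{R}^q$ and information matrix $I(\btheta,\bgamma)$. Subscripts denote the blocks of a matrix and superscripts the blocks of its inverse. We seek an interval for $\varphi = \bs{a}^T\btheta$, where $\bs{a} \ne \bzero$. The maximum likelihood estimators are $(\widehat{\btheta},\widehat{\bgamma})$ in the full model and $\widehat{\btheta}_r$ under the restriction $\bgamma = \widetilde{\bgamma}$. Put $\widehat{\varphi} = \bs{a}^T\widehat{\btheta}$, $\widehat{\varphi}_r = \bs{a}^T\widehat{\btheta}_r$ and
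\begin{gather*}
\mathrm{se}^2 = \bs{a}^T I^{\theta\theta}(\widehat{\btheta},\widehat{\bgamma})\,\bs{a},
\qquad
\mathrm{se}_r^2 = \bs{a}^T \big(I_{\theta\theta}(\widehat{\btheta}_r,\widetilde{\bgamma})\big)^{-1}\bs{a},
\\
W = (\widehat{\bgamma}-\widetilde{\bgamma})^T \big(I^{\gamma\gamma}(\widehat{\btheta}_r,\widetilde{\bgamma})\big)^{-1} (\widehat{\bgamma}-\widetilde{\bgamma}).
\end{gather*}
Write $z$ for the $1-\alpha/2$ quantile of $N(0,1)$ and $c$ for the $1-\widetilde{\alpha}$ quantile of $\chi^2_q$, and abbreviate $[x-y,x+y]$ to $[x\pm y]$. The post-model-selection interval $K$ is $[\widehat{\varphi}_r \pm z\,\mathrm{se}_r]$ when $W \le c$ and $[\widehat{\varphi} \pm z\,\mathrm{se}]$ when $W > c$.

The true value of $\bgamma$ is $\widetilde{\bgamma} + n^{-1/2}\bdelta$. Our assumptions are those of Kabaila \& Kuveke (2017): $n^{-1}I(\btheta,\widetilde{\bgamma})$ has a positive definite limit $\Omega$, and the regularity conditions of Hjort \& Claeskens (2003) hold. We use these conditions only through two standard facts. The first is that the estimated information matrices above, divided by $n$, converge in probability to $\Omega$. The second is the joint asymptotic normality of the estimators (Hjort \& Claeskens, 2003, Lemmas 3.1--3.3; see also Claeskens \& Hjort, 2026, Section 2.1). With $Q = \Omega^{\gamma\gamma}$, $\bomega = \Omega_{\gamma\theta}\Omega_{\theta\theta}^{-1}\bs{a}$ and $\tau_0^2 = \bs{a}^T\Omega_{\theta\theta}^{-1}\bs{a}$, this states that
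\begin{equation}
\label{eq:mle}
n^{1/2}\big(\widehat{\varphi}-\varphi,\ \widehat{\varphi}_r-\varphi,\ \widehat{\bgamma}-\widetilde{\bgamma}\big)
\ \xrightarrow{d}\
\big(\Lambda_0 + \bomega^T(\bdelta-\bs{D}),\ \Lambda_0 + \bomega^T\bdelta,\ \bs{D}\big),
\end{equation}
where $\Lambda_0 \sim N(0,\tau_0^2)$ and $\bs{D} \sim N(\bdelta,Q)$ are independent.

Set
\[
\tau^2 = \bs{a}^T\Omega^{\theta\theta}\bs{a}, \qquad
\bs{b} = Q^{-1/2}\Omega^{\gamma\theta}\bs{a}/\tau, \qquad
\blambda = Q^{-1/2}\bdelta,
\]
and write $\rho = \|\bs{b}\|$, $m = \|\blambda\|$ and $\sigma = (1-\rho^2)^{1/2}$. We shall see that $\rho<1$. For independent $\bs{Z} \sim N(\bzero,\bs{I}_q)$ and $V_3 \sim N(0,\sigma^2)$, define
\begin{equation}
\label{eq:V}
V_1 = V_3 + \bs{b}^T\bs{Z}, \qquad
V_2 = (V_3 - \bs{b}^T\blambda)/\sigma, \qquad
\bs{H} = \bs{Z} + \blambda .
\end{equation}
With $\Phi$ the $N(0,1)$ distribution function, let
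\[
i(v) = P(|V_3+v| \le z) = \Phi\big((z-v)/\sigma\big) - \Phi\big((-z-v)/\sigma\big).
\]
In the appendix we deduce directly from \eqref{eq:mle} that $P(\varphi \in K)$ converges to
\begin{equation}
\label{eq:C}
C = P(|V_2| \le z)\,P(\|\bs{H}\|^2 \le c) + 1 - \alpha
- E\big\{ i(\bs{b}^T\bs{Z})\,\mathcal{I}(\|\bs{H}\|^2 \le c) \big\},
\end{equation}
where $\mathcal{I}$ denotes an indicator. Kabaila \& Kuveke (2017) define $\bs{b}$ and $\blambda$ with $n^{-1}I(\btheta,\widetilde{\bgamma})$ in place of $\Omega$. We also check that $P(\varphi\in K) - C \to 0$ under that convention, so the theorems below hold with either definition.

\subsection*{3. The main result}

We evaluate the expectation in \eqref{eq:C} by means of two observations.

\begin{enumerate}
\item If the first two coordinate axes span a plane containing $\bs{b}$ and $\blambda$, then $Z_3,\dots,Z_q$ enter only through their sum of squares. This leaves at most three scalar variables, and Theorem 1 is the integral over them in polar form.
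\item If the first axis points along $\bs{b}$, then $H_2,\dots,H_q$ enter only through their sum of squares. Integrating out this sum gives Theorem 2.
\end{enumerate}

Let $\psi = \bs{b}^T\blambda/(\rho m)$ if $\rho m>0$ and $\psi = 1$ otherwise, and put $\bar{\psi} = (1-\psi^2)^{1/2}$. By \eqref{eq:V}, $V_2 \sim N(-\psi\rho m/\sigma,\,1)$, and $\|\bs{H}\|^2$ is noncentral $\chi^2_q$ with noncentrality $m^2$. For $t_1,t_2 \in [0,1]$, define $g = g(t_1)$ and $k = k(t_1,t_2)$ by
\[
\begin{array}{lll}
g = \cos(2\pi t_1), \quad & k = \psi g + \bar{\psi}\sin(2\pi t_1) & \quad (q=2), \\[2pt]
g = \cos(\pi t_1), & k = \psi g + \bar{\psi}\sin(\pi t_1)\cos(2\pi t_2) & \quad (q=3), \\[2pt]
g = \cos(\pi t_1), & k = \psi g + \bar{\psi}\sin(\pi t_1)\cos(\pi t_2) & \quad (q>3).
\end{array}
\]
Let
\[
L(t_1) = \big[-mg \pm (m^2g^2 + c - m^2)^{1/2}\big] \cap [0,\infty),
\]
understood to be empty when $m^2g^2+c-m^2<0$. Finally, let $f_R(r) \propto r^{q-1}e^{-r^2/2}$ be the $\chi_q$ density and, with $B$ the beta function, define the probability densities on $[0,1]$
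\[
f_{T_1}(t_1) = \frac{\pi\sin^{q-2}(\pi t_1)}{B\big(1/2,(q-1)/2\big)} \quad (q \ge 2),
\qquad
f_{T_2}(t_2) = \frac{\pi\sin^{q-3}(\pi t_2)}{B\big(1/2,(q-2)/2\big)} \quad (q > 2).
\]
In particular, $f_{T_1}=1$ when $q=2$, and $f_{T_2}=1$ when $q=3$.

\begin{theorem}[Kabaila \& Kuveke, 2017]
Let $q \ge 2$ and $\bgamma = \widetilde{\bgamma} + n^{-1/2}\bdelta$, for any $\bdelta \in \mathbb{R}^q$. As $n \to \infty$, $P(\varphi \in K)$ tends to
\begin{equation}
\label{eq:main}
P(|V_2| \le z)\,P(\|\bs{H}\|^2 \le c) + B_q,
\end{equation}
where
\begin{align}
B_2 &= 1-\alpha - \int_0^1\!\int_{L(t_1)} i(r\rho k)\,f_R(r)\,dr\,dt_1, \label{eq:B2}\\
B_q &= 1-\alpha - \int_0^1\!\int_0^1\!\int_{L(t_1)} i(r\rho k)\,f_R(r)\,f_{T_1}(t_1)\,f_{T_2}(t_2)\,dr\,dt_1\,dt_2 \qquad (q>2). \label{eq:Bq}
\end{align}
If $\blambda = \bzero$, this limit equals
\begin{equation}
\label{eq:null}
(1-\alpha)(2-\widetilde{\alpha}) - \int_0^1\!\int_0^{\sqrt{c}} i(r\rho g)\,f_R(r)\,f_{T_1}(t_1)\,dr\,dt_1 .
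\end{equation}
If $\bs{b} = \bzero$, it equals $1-\alpha$.
\end{theorem}

The first term of \eqref{eq:main} already calls for a noncentral chi-squared distribution function. Once we allow this function in the integrand, one integral is enough. Let $F_\nu(\,\cdot\,;\kappa)$ be the distribution function of the noncentral $\chi^2_\nu$ law with noncentrality $\kappa$, with $F_0(x;0)=1$ for $x \ge 0$.

\begin{theorem}
Put $\mu = \psi m$. For every $q \ge 1$, the limit of $P(\varphi \in K)$ is
\begin{equation}
\label{eq:single}
1-\alpha + \int_{-\sqrt{c}}^{\sqrt{c}} \Big\{ P(|V_2| \le z) - i\big(\rho(h-\mu)\big) \Big\}\,
F_{q-1}\big(c-h^2;\,m^2-\mu^2\big)\,\Phi'(h-\mu)\,dh .
\end{equation}
This expression is an even function of $\psi$.
\end{theorem}

The evenness is Theorem 2 of Kabaila \& Kuveke (2017). For $q=1$, a reduction to one-dimensional integrals was given by Hjort \& Claeskens (2003).

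\subsection*{4. A comparison with the earlier proof}

We keep three ideas from the earlier work. The function $i$ and the coordinates $(\psi,\bar{\psi})$ for the direction of $\bs{b}$ come from Kabaila \& Farchione (2012). The passage from the rejection region to its complement comes from Kabaila \& Kuveke (2017).

The earlier proof starts from the coverage expression of Hjort \& Claeskens (2003), which is converted to the present notation in a supplement. It factors $\bs{Z}$ into a radius and a uniform direction in $\mathbb{R}^q$, studies the projections of this direction, and quotes their law from the theory of $q$-dimensional spherical coordinates. Separate derivations are given for $\bs{b}=\bzero$, for $\blambda=\bzero$ and for the remaining case.

The proof below needs neither that coverage expression nor any distribution on a sphere, and one calculation serves for all $\bs{b}$ and $\blambda$. Angles still appear, because Theorem 1 is stated in terms of them, but the only Jacobians are those of elementary calculus in $\mathbb{R}^2$ and $\mathbb{R}^3$. The purpose of Theorem 1 is to supply an integral of bounded dimension that depends on $(\bs{b},\blambda)$ only through $(\rho,m,\psi)$. For this purpose even those Jacobians can be dropped, since Theorem 2 is proved independently, by conditioning on one normal variable.

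\subsection*{5. Conclusion}

Merging coordinates before changing variables turns the formula of Kabaila \& Kuveke (2017) into a calculation in at most three dimensions. Merging one coordinate more gives the single integral \eqref{eq:single}, in which the number of tested parameters affects only the critical value and the degrees of freedom of a standard distribution function.

\subsection*{References}

\rf Claeskens, G. \& Hjort, N. L. (2026). Focused information criteria. arXiv:2608.01082.

\rf Fang, K.-T. \& Wang, Y. (1994). \textit{Number-Theoretic Methods in Statistics}. Chapman \& Hall, London.

\rf Hjort, N. L. \& Claeskens, G. (2003). Frequentist model average estimators. \textit{J. Amer. Statist. Assoc.} \textbf{98}, 879--899.

\rf Kabaila, P. (2009). The coverage properties of confidence regions after model selection. \textit{Int. Statist. Review} \textbf{77}, 405--414.

\rf Kabaila, P. \& Farchione, D. (2012). The minimum coverage probability of confidence intervals in regression after a preliminary F test. \textit{J. Stat. Plan. Inf.} \textbf{142}, 956--964.

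\rf Kabaila, P. \& Kuveke, R. E. H. (2017). The large sample coverage probability of confidence intervals in general regression models after a preliminary hypothesis test. arXiv:1709.08293.

\rf Li, X., Ding, P. \& Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \textit{Proc. Natl. Acad. Sci. USA} \textbf{115}, 9157--9162.

\subsection*{Appendix}

\noindent \textit{Derivation of \eqref{eq:C}}

\medskip

Block inversion of $\Omega$ gives $\Omega^{\gamma\theta}\bs{a} = -Q\bomega$ and $\tau^2 = \tau_0^2 + \bomega^TQ\bomega$. Thus $\bs{b} = -Q^{1/2}\bomega/\tau$ and $\sigma = \tau_0/\tau > 0$, and we may take $V_3 = \Lambda_0/\tau$ and $\bs{Z} = Q^{-1/2}(\bs{D}-\bdelta)$ in \eqref{eq:V}. Since $n^{1/2}\mathrm{se} \to \tau$, $n^{1/2}\mathrm{se}_r \to \tau_0$ and $nI^{\gamma\gamma}(\widehat{\btheta}_r,\widetilde{\bgamma}) \to Q$ in probability, \eqref{eq:mle} and Slutsky's theorem give
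\[
\big( (\widehat{\varphi}-\varphi)/\mathrm{se},\ (\widehat{\varphi}_r-\varphi)/\mathrm{se}_r,\ W \big)
\ \xrightarrow{d}\ \big(V_1,\ V_2,\ \|\bs{H}\|^2\big).
\]
The boundary events $|V_1|=z$, $|V_2|=z$ and $\|\bs{H}\|^2=c$ have probability zero, so $P(\varphi \in K)$ tends to
\begin{equation}
\label{eq:events}
P\big(|V_2| \le z,\ \|\bs{H}\|^2 \le c\big) + P\big(|V_1| \le z\big) - P\big(|V_1| \le z,\ \|\bs{H}\|^2 \le c\big).
\end{equation}
The first probability factors because $V_3$ and $\bs{Z}$ are independent. The second is $1-\alpha$ because $V_1 \sim N(0,1)$. Conditioning on $\bs{Z}$ turns the third into the expectation in \eqref{eq:C}.

The versions of $\bs{b}$ and $\blambda$ computed from $n^{-1}I(\btheta,\widetilde{\bgamma})$ converge to those computed from $\Omega$. The corresponding normal vectors \eqref{eq:V} therefore converge in distribution and, the boundary events being null, the corresponding values of \eqref{eq:events} converge to the same limit as $P(\varphi\in K)$. \hfill $\square$

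\bigskip

\noindent \textit{Proof of Theorem 1}

\medskip

Choose orthonormal axes in which $\blambda = m(1,0,\dots,0)$ and $\bs{b} = \rho(\psi,\bar{\psi},0,\dots,0)$. This is also possible when one of these vectors is zero, since then $\psi=1$. The coordinates of $\bs{Z}$ are still independent $N(0,1)$ variables, and the expectation in \eqref{eq:C} is
\begin{equation}
\label{eq:plane}
E\Big\{ i\big(\rho(\psi Z_1 + \bar{\psi}Z_2)\big)\ \mathcal{I}\big(\|\bs{Z}\|^2 + 2mZ_1 + m^2 \le c\big) \Big\}.
\end{equation}

For $q=2$, put $(Z_1,Z_2) = r(\cos 2\pi t_1, \sin 2\pi t_1)$, so that $(r,t_1)$ has density $re^{-r^2/2} = f_R(r)$. For $q>2$, let $S = (Z_3^2+\dots+Z_q^2)^{1/2} \sim \chi_{q-2}$. The density of $(Z_1,Z_2,S)$ at $(x,y,s)$ is proportional to $s^{q-3}e^{-(x^2+y^2+s^2)/2}$ on the half-space $s>0$. Parametrize this half-space by
\[
(x,y,s) = r\,(\cos\pi t_1,\ \sin\pi t_1\cos\pi t_2,\ \sin\pi t_1\sin\pi t_2), \qquad r>0,\quad t_1,t_2\in(0,1).
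\]
The Jacobian is $\pi^2r^2\sin\pi t_1$, so the density of $(r,t_1,t_2)$ is proportional to
\[
r^{q-1}e^{-r^2/2}\,\sin^{q-2}(\pi t_1)\,\sin^{q-3}(\pi t_2),
\]
and hence equals $f_R(r)f_{T_1}(t_1)f_{T_2}(t_2)$. When $q=3$, $t_2$ is uniform and independent of $(r,t_1)$, so in \eqref{eq:plane} we may replace $\cos\pi t_2$ by $\cos 2\pi t_2$, which has the same law.

For every $q \ge 2$, the quantity in braces in \eqref{eq:plane} has now become
\[
i(r\rho k)\ \mathcal{I}\big((r+mg)^2 \le m^2g^2 + c - m^2\big) = i(r\rho k)\ \mathcal{I}\big(r \in L(t_1)\big).
\]
This proves \eqref{eq:main}--\eqref{eq:Bq}.

The two special values follow by substitution. If $\blambda=\bzero$, then $k=g$, $L(t_1) = [0,\sqrt{c}\,]$ and the first term of \eqref{eq:main} is $(1-\alpha)(1-\widetilde{\alpha})$, which gives \eqref{eq:null}. If $\bs{b}=\bzero$, then $P(|V_2| \le z) = i(0)$, so the first and last terms of \eqref{eq:C} cancel. \hfill $\square$

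\bigskip

\noindent \textit{Proof of Theorem 2}

\medskip

Choose orthonormal axes in which $\bs{b} = \rho(1,0,\dots,0)$ and $\lambda_1 = \mu$; if $\bs{b}=\bzero$, choose them so that $\blambda = m(1,0,\dots,0)$. Then \eqref{eq:C} reads
\[
C = 1-\alpha + E\Big[ \big\{ P(|V_2| \le z) - i\big(\rho(H_1-\mu)\big) \big\}\ \mathcal{I}\big(H_2^2+\dots+H_q^2 \le c - H_1^2\big) \Big].
\]
The sum $H_2^2+\dots+H_q^2$ has distribution function $F_{q-1}(\,\cdot\,;m^2-\mu^2)$ and is independent of $H_1 \sim N(\mu,1)$. Conditioning on $H_1=h$ gives \eqref{eq:single}. The functions $i$ and $\Phi'$ are even, and $P(|V_2| \le z)$ is even in $\psi$. Hence the integrand is unchanged when $(h,\psi)$ is replaced by $(-h,-\psi)$, and \eqref{eq:single} is even in $\psi$. \hfill $\square$

\end{document}
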